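# A SHARP LOCATION THEOREM FOR THE MULTIPLIERS OF THE CELIS–DENNIS–TAPIA SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strictly feasible Celis–Dennis–Tapia (CDT) subproblem in dimension at least two when its duality gap is positive. Chen and Yuan located the multipliers of some global solution in at most three connected branches of the set where the Hessian of the Lagrangian has one negative eigenvalue. We show that every global solution has multipliers in the part of one branch cut out by an explicit triangle. For every choice of the two matrices and the dual maximizer, our region is the smallest closed location region that depends only on these data. Under strict convexity of the constraints and nondegeneracy assumptions, we also find all possible positive multipliers of regular local solutions. Finally, we show that the main inequality of the location theorem fails for three or more constraints.

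**Key words.** trust region subproblem, Lagrange multipliers, duality gap, optimality conditions

**AMS subject classifications.** 90C20, 90C26, 90C46

**1. Introduction.** This paper concerns the position of the Lagrange multipliers of the problem

$$\min_{d\in\mathbb R^n}\ \Phi(d)=\tfrac12d^TBd+g^Td \tag{1.1}$$

subject to

$$q_1(d)=\tfrac12(\|d\|^2-\Delta^2)\le0, \tag{1.2}$$

$$q_2(d)=\tfrac12(\|A^Td+c\|^2-\xi^2)\le0. \tag{1.3}$$

Here $B$ is symmetric, $A\in\mathbb R^{n\times m}$, and the norm is Euclidean. We assume throughout that $n\ge2$ and that some point satisfies both constraints strictly. This is the CDT subproblem, which defines the trial step in the trust region methods of Celis, Dennis, and Tapia [6] and Powell and Yuan [10].

For $y=(\lambda,\mu)\ge0$, the Hessian of the Lagrangian is $H(y)=B+\lambda I+\mu AA^T$. Let $\Omega_j$ be the set of $y\ge0$ at which $H(y)$ has exactly $j$ negative eigenvalues. Yuan [15] proved that a global solution has a multiplier in $\Omega_0\cup\Omega_1$. If the duality gap is zero, any maximizer of the dual function is such a multiplier. Otherwise the dual maximizer $s=(\lambda_+,\mu_+)$ is not a multiplier, and one has to look in $\Omega_1$.

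The main theorem of Chen and Yuan [7, Theorem 6.3] places the multiplier of some global solution in a "related region" of $s$, which can be chosen to comprise at most three connected branches of $\Omega_1$. This region may be unbounded, and it may be the whole closure of $\Omega_1$. Their later paper [8] also restricts the location. We know [8] only from its abstract and do not compare with it in detail.

Much has been learned since. Ai and Zhang [1] characterized the problems with a positive gap, and Bomze and Overton [4] gave optimality conditions based on copositivity. Stronger relaxations are given by Burer and Anstreicher [5], Yuan et al. [14], and Consolini and Locatelli [9]. Polynomial-time algorithms are due to Bienstock [2] and Sakaue et al. [11]. Under a smoothness assumption, Blekherman and Dunbar [3] relate the infeasibility of three quadratic inequalities to a convex region of the homogenized pencil. Their picture suggested inequality (1.4) below, although our proofs do not use it. To our knowledge, none of these works determines how precisely $s$ locates the multipliers.

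We answer this question. When the gap is positive, $H(s)$ has a unit null vector $z$, unique up to sign. We prove that every multiplier of every global solution satisfies

$$\lambda+\|A^Tz\|^2\mu\ \le\ \lambda_++\|A^Tz\|^2\mu_+ . \tag{1.4}$$

Thus the tangent to $\Omega_0$ at $s$ separates these multipliers from $\Omega_0$. This leads to a compact region $\Gamma(s)$ that lies in every related region and contains a multiplier of each global solution (Theorem 4.3). Conversely, for fixed $B$, $A$, and $s$, the multipliers of unique regular global solutions are dense in $\Gamma(s)$ (Theorem 5.2). Hence any valid closed location region that depends only on $B$, $A$, and $s$ contains ours.

Section 2 collects known results, and section 3 describes $\Gamma(s)$. Sections 4 and 5 contain the location theorem and its converse. Local solutions are treated in section 6 and problems with more constraints in section 7. Section 8 lists what remains open.

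**2. Some known results.** For later use we set up the notation for $p$ constraints:

$$\min\ \Phi(d)\quad\text{subject to}\quad q(d)=(q_1(d),\dots,q_p(d))^T\le0. \tag{2.1}$$

Each $q_i$ is quadratic with Hessian $Q_i\succeq0$, we have $Q_1\succ0$, and the problem is strictly feasible. Vector inequalities are componentwise. Put

$$L_y=\Phi+y^Tq,\qquad H(y)=B+\sum_iy_iQ_i,\qquad \Psi(y)=\inf_dL_y(d).$$

Let $v^*$ be the optimal value of (2.1), $v_+$ the maximum of $\Psi$ over $y\ge0$, and $S$ the set of maximizers. The duality gap is $\gamma=v^*-v_+$. The eigenvalues of a symmetric matrix are written $\rho_1\le\rho_2\le\cdots$.

A *multiplier* of a feasible point $d^*$ is a vector $y\ge0$ with $\nabla L_y(d^*)=0$ and $y^Tq(d^*)=0$. It satisfies

$$L_y(d)=\Phi(d^*)+\tfrac12(d-d^*)^TH(y)(d-d^*). \tag{2.2}$$

We call $d^*$ *regular* if the gradients of the active constraints are linearly independent. A regular point has at most one multiplier.

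The first lemma is standard semidefinite duality.

LEMMA 2.1. *The set $S$ is nonempty. There are $\bar d\in\mathbb R^n$ and $W\succeq0$ such that the linear functional*

$$E\phi=\phi(\bar d)+\tfrac12\operatorname{tr}(W\nabla^2\phi)$$

*on quadratic functions satisfies $Eq\le0$ and $E\Phi=v_+$. For every $s\in S$, the point $\bar d$ minimizes $L_s$, $H(s)W=0$, and $s^TEq=0$. If $\gamma>0$, then $W\ne0$.*

*Proof.* Minimizing $E\Phi$ subject to $Eq\le0$ and $W\succeq 0$ is the semidefinite relaxation of (2.1). It is strictly feasible and has a compact feasible set. So it and its dual, which is the maximization of $\Psi$, attain the same value. The claims about $s$ follow from

$$v_+\le L_s(\bar d)\le EL_s=v_++s^TEq\le v_+ .$$

If $W=0$, then $\bar d$ is feasible and $\Phi(\bar d)=v_+$. □

THEOREM 2.2 (Yuan [15]; see [7, Theorem 2.1]). *If $y$ is the multiplier of a regular global solution of (1.1)–(1.3), then $\rho_2(H(y))\ge0$.*

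The next lemma is, in our notation, the necessity part of the theorem of Ai and Zhang [1]. We include a proof, which uses a form of the decomposition of Sturm and Zhang [13]. We need an elementary fact:

(2.3) If $t_1t_2=-\omega<0$, the probability measure on $\{t_1,t_2\}$ with mean zero has second moment $\omega$.

This follows by averaging $(t-t_1)(t-t_2)$.

LEMMA 2.3. *Suppose that (1.1)–(1.3) has $\gamma>0$. Then $S=\{s\}$ with $s>0$, and the null space of $H(s)$ is spanned by a unit vector $z$. Moreover, $W=\omega zz^T$ with $\omega>0$, and $Eq=0$. On the line $\ell=\bar d+\mathbb Rz$ of minimizers of $L_s$, the function $q_1$ has two zeros, and $q_2$ is negative at one and positive at the other. In particular, $A^Tz\neq0$.*

*Proof.* Fix $s\in S$, and put $N=\ker H(s)$, $e=Eq$, and $\omega=\operatorname{tr}W>0$. No feasible $d\in\bar d+N$ has $s^Tq(d)=0$, since this would give $\Phi(d)=v_+$. Let $\Sigma$ be the sphere $\{d\in\bar d+N:q_1(d)=e_1\}$. For a unit vector $u\in N$,

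$$q_1(\bar d+tu)-e_1=\tfrac12(t^2-\omega)+t\,\bar d^Tu,$$

and the two roots have product $-\omega$. Write $W=\sum\omega_ju_ju_j^T$ with $\omega_j>0$ and unit vectors $u_j\in N$. Apply (2.3) along each $u_j$ and mix the measures with weights $\omega_j/\omega$. This expresses $E$ as a convex combination of evaluations at points of $\Sigma$.

The function $q_2-e_2$ has mean zero and does not vanish on $\Sigma$, so it takes both signs there. Hence $\Sigma$ is disconnected, $\dim N=1$, and $\Sigma$ consists of two points. At one of them $q_1=e_1$ and $q_2<e_2$, which forces $s_2>0$. Between them there is a point with $q_1<e_1$ and $q_2=e_2$, which forces $s_1>0$. Thus $e=0$.

The signs show that $q_1$ and $q_2$ are linearly independent on $\ell$. If $s'\in S$, Lemma 2.1 gives $L_{s'}=v_+=L_s$ on $\ell$, so $s'=s$. □

**3. A region in the dual plane.** This section involves only the matrices $B$ and $A$. Put

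$$\lambda_0=-\min\{w^TBw:\ \|w\|=1,\ A^Tw=0\},$$

with $\lambda_0=-\infty$ if $\ker A^T=\{0\}$. Then $H(y)$ is positive semidefinite on $\ker A^T$ exactly when $\lambda\ge\lambda_0$, and positive definite there exactly when $\lambda>\lambda_0$.

DEFINITION 3.1. *A point $s=(\lambda_+,\mu_+)>0$ is admissible if $H_+=H(s)$ is positive semidefinite and its null space is spanned by a unit vector $z$ with $A^Tz\ne0$. For such a point let*

$$\Gamma^\circ(s)=\{y=(\lambda,\mu)>0:\ \lambda>\lambda_0,\ \ z^TH(y)z<0,\ \ \rho_2(H(y))>0\}, \tag{3.1}$$

*and let $\Gamma(s)$ be the closure of $\Gamma^\circ(s)$.*

By Lemma 2.3, the dual maximizer is admissible whenever $\gamma>0$. Admissibility implies $\lambda_+>\lambda_0$. Since

$$z^TH(y)z=(\lambda-\lambda_+)+\|A^Tz\|^2(\mu-\mu_+), \tag{3.2}$$

the set $\Gamma(s)$ lies in the triangle defined by $\lambda\ge\max(\lambda_0,0)$, $\mu\ge0$, and (1.4).

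LEMMA 3.2. *Let $s$ be admissible. All points $y\ge0$ satisfying*

$$\lambda\ge\lambda_0,\qquad \rho_2(H(y))\ge0,\qquad z^TH(y)z\le0,\qquad H(y)z\ne0 \tag{3.3}$$

*belong to $\Gamma(s)$ and to one and the same connected branch of $\Omega_1$. If $y\in\Gamma^\circ(s)$, the segment $(s,y]$ lies in $\Gamma^\circ(s)$.*

*Proof.* Put $y_\theta=(1-\theta)s+\theta y$. For $0<\theta\le1$ we have $z^TH(y_\theta)z\le0$ and $H(y_\theta)z\ne0$, so $H(y_\theta)$ is not positive semidefinite. In particular, $y\in\Omega_1$.

Let $V$ be the hyperplane spanned by the eigenvectors of $H(y)$ with nonnegative eigenvalues. The last two conditions in (3.3) give $z\notin V$, so $H_+$ is positive definite on $V$. For $0<\theta<1$, therefore, $H(y_\theta)$ is positive definite on $V$, and $\rho_2(H(y_\theta))>0$. Also $y_\theta>0$, and its first coordinate exceeds $\lambda_0$. This proves the last assertion and shows that $(s,y]\subset\Omega_1$. It also shows that $y_\theta-(\varepsilon,0)\in\Gamma^\circ(s)$ for small $\varepsilon>0$, whence $y\in\Gamma(s)$.

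Finally, a small open half-disc centered at $s$, on the side where (3.2) is negative, lies in $\Omega_1$. Its closure meets each of the segments $(s,y]$, so they all lie in its branch. □

A related region in [7] is a set $(\overline\Omega_1\cup\{s\})\cap\{\lambda\ge\lambda_e,\ \mu\ge\mu_e\}$. Here either $\lambda_e=0$, or $\lambda_e<\lambda_+$ and the line $\lambda=\lambda_e$ contains no interval of $\Omega_1$. The number $\mu_e$ is subject to the analogous condition. These lines miss the open set $\Gamma^\circ(s)\subset\Omega_1$. By the last assertion of Lemma 3.2, *$\Gamma(s)$ is contained in every related region*. The difference can be large.

*Example* 3.3. Let

$$B=\begin{pmatrix}-3&1\\1&-1\end{pmatrix},\qquad A=\begin{pmatrix}1\\0\end{pmatrix},\qquad s=(2,2).$$

Then $z=(1,-1)^T/\sqrt2$, $\lambda_0=1$, and $\rho_2(H(y))\ge\lambda-1$. So $\Gamma(s)$ is the triangle with vertices $(1,0)$, $(3,0)$, $(1,4)$. The set $\Omega_1$ contains the interior of this triangle and the half-strip $0\le\lambda\le1$, $\mu\ge3$. The only related region is therefore $\overline\Omega_1$, which has infinite area.

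**4. Location of global solutions.** In this section (1.1)–(1.3) has $\gamma>0$, and we use the notation of Lemma 2.3. For $y\in\mathbb R^2$ put

$$\delta=y-s,\qquad h=L_y-L_s=\delta^Tq,\qquad \eta=z^TH(y)z,\qquad\sigma=z^T\nabla L_y(\bar d).$$

Since $Eh=0$, we have

$$h(\bar d+tz)=L_y(\bar d+tz)-v_+=\tfrac12\eta\,(t^2-\omega)+\sigma t. \tag{4.1}$$

The map $\delta\mapsto(\eta,\sigma)$ is linear. It is invertible, because $q_1$ and $q_2$ are independent on $\ell$.

The following lemma is the main step. Its proof projects a segment of $\ell$ from a global solution onto the quadric $h=0$.

LEMMA 4.1. *If $y$ is any multiplier of any global solution $d^*$, then*

$$z^TH(y)z\le0,\qquad H(y)z\ne0,\qquad \sup_\ell L_y\ge v^*.$$

*Proof.* The function $L_y$ has the stationary value $v^*$, while the only stationary value of $L_s$ is $v_+$. Hence $\delta\ne0$.

If $\eta=0$, then $\sigma\ne0$, and $\sup_\ell L_y=\infty$ by (4.1). By (2.2), $\sigma=z^TH(y)(\bar d-d^*)$, so $H(y)z\ne0$.

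Now let $\eta\ne0$, so that $H(y)z\neq0$. The roots of (4.1) have product $-\omega$. Let $d_1,d_2\in\ell$ be the corresponding points. By (2.3) and $Eq=0$, there is $\theta\in(0,1)$ with

$$\theta q(d_1)+(1-\theta)q(d_2)=0. \tag{4.2}$$

We claim that $L_y\ge v^*$ somewhere on $[d_1,d_2]$. Since $L_y=v_+<v^*$ at both ends, the claim also gives $\eta<0$ and finishes the proof.

Suppose instead that $\varphi(d)=v^*-L_y(d)$ is positive on $[d_1,d_2]$. Put $\beta=L_s(d^*)-v_+$. Since $d^*$ is feasible, $0\le\beta\le\gamma$. Let $d\in[d_1,d_2]$ and $x=d^*+t(d-d^*)$. As $L_y$ is stationary at $d^*$ and $L_s$ is stationary at $d$,

$$L_y(x)=v^*-t^2\varphi(d),\qquad L_s(x)=v_++(1-t)^2\beta. \tag{4.3}$$

Hence $h(x)=\gamma-t^2\varphi(d)-(1-t)^2\beta$, which vanishes at

$$t(d)=\frac{\beta+\sqrt{\beta^2+(\varphi(d)+\beta)(\gamma-\beta)}}{\varphi(d)+\beta}>0 .$$

This function is continuous on $[d_1,d_2]$. At the two ends $\varphi=\gamma$, so $t(d_1)=t(d_2)=1$. Thus $x(d)=d^*+t(d)(d-d^*)$ is a path from $d_1$ to $d_2$ on which $h=0$. By (4.3), $L_y<v^*$ on this path.

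Along the path, $q$ takes its values in the line $\delta^\perp\subset\mathbb R^2$. By (4.2) and the intermediate value theorem, $q(x)=0$ at some point $x$ of the path. This point is feasible and $\Phi(x)=L_y(x)<v^*$, a contradiction. □

The other two conditions in (3.3) must be obtained for a single multiplier, also when the multipliers are not unique.

LEMMA 4.2. *Whatever the value of $\gamma$, every global solution $d^*$ of (1.1)–(1.3) has a multiplier with $\rho_2(H(y))\ge0$ and $\lambda\ge\lambda_0$.*

*Proof.* Suppose first that $d^*$ is regular. By Theorem 2.2, it suffices to show that $w^TH(y)w\ge0$ for unit vectors $w\in\ker A^T$. If $w^Td^*=0$, then $w$ is orthogonal to both constraint gradients, and the second-order necessary condition applies. Otherwise we use a reflection, as for the single-ball problem [12]. The point $d'=d^*-2(w^Td^*)w$ has $q(d')=q(d^*)$, so (2.2) gives

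$$0\le\Phi(d')-\Phi(d^*)=2(w^Td^*)^2\,w^TH(y)w .$$

In general, put $\Phi_j(d)=\Phi(d)+\|d-d^*\|^2/j$ for $j\ge1$. Its only minimizer on $\{q\le0\}$ is $d^*$. By compactness, its minimizers on $\{q\le r\}$ tend to $d^*$ as $r\downarrow0$. By Sard's theorem we may choose a regular value $r_j>0$ of $q$, with $\|r_j\|<1/j$, such that a minimizer $d_j$ on $\{q\le r_j\}$ satisfies $\|d_j-d^*\|<1/j$.

The perturbed problem is a CDT subproblem, and $d_j$ is regular for it. If both constraints are active, this follows from the choice of $r_j$. A single active constraint has nonzero gradient by convexity and strict feasibility. So the multiplier $y_j$ of $d_j$ makes $H(y_j)+2I/j$ positive semidefinite on $\ker A^T$, with $\rho_2\ge0$.

Choose $\hat d$ with $q(\hat d)<0$. Complementarity and convexity give

$$-y_j^Tq(\hat d)\le y_j^T\big(q(d_j)-q(\hat d)\big)\le\nabla\Phi_j(d_j)^T(\hat d-d_j).$$

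Hence $(y_j)$ is bounded. Any limit point is a multiplier of $d^*$ with both properties. □

We can now state the location theorem.

THEOREM 4.3. *Suppose that (1.1)–(1.3) has a positive duality gap, and let $s$ be its dual maximizer. Every multiplier of every global solution satisfies (1.4). Every global solution has a multiplier that lies both in $\Gamma(s)$ and in the connected branch of $\Omega_1$ containing $\Gamma^\circ(s)$.*

*Proof.* The first assertion follows from Lemma 4.1 and (3.2). By Lemma 4.1, the multiplier given by Lemma 4.2 satisfies (3.3). Now apply Lemma 3.2. □

Equality can occur in (1.4).

*Example* 4.4. The following instance is that of Burer and Anstreicher [5], with the objective halved:

$$B=\begin{pmatrix}-4&1\\1&-2\end{pmatrix},\quad g=\tfrac12\begin{pmatrix}1\\1\end{pmatrix},\quad A=\operatorname{diag}(\sqrt3,1),\quad c=0,\quad\Delta=1,\quad\xi=\sqrt2 .$$

Its global solutions are $\pm(1,-1)^T/\sqrt2$, with $v^*=-2$ and $v_+=-17/8$. Here $s=(2,1)$, and (1.4) reads $\lambda+2\mu\le4$. The two multipliers $(2\pm\sqrt2,\ 1\mp1/\sqrt2)$ satisfy it with equality.

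Knowledge of the gap excludes a further part of $\Gamma(s)$. In turn, the size of $\Gamma(s)$ bounds the gap.

THEOREM 4.5. *Under the assumptions of Theorem 4.3, the open ellipse*

$$\mathcal E=\{y\in\mathbb R^2:\ \sigma^2+\omega\eta^2+2\gamma\eta<0\}$$

*lies in $\Gamma^\circ(s)$ and contains no multiplier of a global solution. Moreover,*

$$\gamma\le\tfrac12\,\rho_2(H(s))\,\big(\Delta^2-\operatorname{dist}(0,\ell)^2\big). \tag{4.4}$$

*Proof.* Let $y\ne s$. By (4.1), $\sup_\ell L_y-v_+$ equals $(\sigma^2+\omega\eta^2)/(2|\eta|)$ if $\eta<0$ and is infinite otherwise. Therefore

$$\mathcal E=\{y\ne s:\ \sup_\ell L_y<v^*\}.$$

By Lemma 4.1, this set contains no multiplier of a global solution.

Let $y\in\mathcal E$, so that $\eta<0$. By Lemma 2.3 there is $d'\in\ell$ with $q_1(d')<0=q_2(d')$. From $v^*>L_y(d')\ge v^*+\lambda q_1(d')$ we get $\lambda>0$. In the same way $\mu>0$. In the next two steps we use that $L_y\ge v^*$ at every zero of $q$.

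If $\lambda\le\lambda_0$, then $L_y$ is concave on a line $d'+\mathbb Rw$ with $A^Tw=0$. This line contains a zero of $q$ on each side of $d'$. Hence $L_y(d')\ge v^*$, which is false.

If $\rho_2(H(y))\le0$, there is $w\ne0$ with $z^TH(y)w=0$ and $w^TH(y)w\le0$. Then $L_y$ is concave on the plane $\ell+\mathbb Rw$. The line $\ell$ cuts the circle $q_1=0$ of this plane into two open arcs. By Lemma 2.3, each arc contains a zero of $q_2$. The segment joining these two zeros crosses $\ell$ at a point where $L_y\ge v^*$, which is again false. Thus $y\in\Gamma^\circ(s)$.

Finally, put $\rho=\rho_2(H(s))>0$ and $y=s-(\rho,0)$. Then $\rho_2(H(y))=0$, so $y\notin\mathcal E$. Hence $v^*\le\sup_\ell L_y=v_+-\rho\min_\ell q_1$, which is (4.4). □

Inequality (4.4) is a quantitative form of the known fact [1] that there is no gap when the null space of $H(s)$ has dimension at least two.

**5. Minimality of the region.** We now construct problems with a prescribed dual maximizer and a prescribed multiplier. The construction is stated for $p$ constraints.

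Let $s,y>0$ and $\delta=y-s$. Suppose that $H_+=H(s)\succeq0$ has null space $\mathbb Rz$, and that $H=H(y)$ satisfies $\eta=z^THz\ne0$. For $\bar x\notin\mathbb Rz$ put

$$b=H_+\bar x,\qquad F(x)=\tfrac12x^THx,\qquad G(x)=\tfrac12x^TH_+x-b^Tx. \tag{5.1}$$

The minimizers of $G$ form the line $\bar x+\mathbb Rz$, and $G(\bar x)=-\frac12b^T\bar x<0$.

Let $q^0,k:\mathbb R^n\to\mathbb R^p$ be maps of degree at most two that vanish at the origin and satisfy $\delta^Tq^0=F-G$ and $\delta^Tk=0$. For $\tau>0$ consider the problem with

$$q=q^0+\tau k,\qquad\Phi=F-y^Tq. \tag{5.2}$$

It has $L_y=F$ and $L_s=G$. The origin is feasible, with value $0$ and multiplier $y$.

LEMMA 5.1. *Suppose that $k(x)\ne0$ and $k'(0)x\ne0$ whenever $x\ne0$ and $F(x)\le0$. Then, for all large $\tau$, the origin is the only global solution of problem (5.2).*

*Proof.* Let $K$ be the closed cone $\{F\le0\}$. The constants below do not depend on $\tau$ or $x$. Let $x\ne0$ be feasible with $\Phi(x)\le0$. Then $x\in K$, and

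$$-s^Tq(x)\le-G(x)\le b^Tx .$$

Since $s>0$ and $q(x)\le0$, this gives $\|q(x)\|\le C_1\|x\|$.

The form $x^T(H_+-H)x$ is positive on $K\setminus\{0\}$. Indeed, $x^TH_+x$ and $-x^THx$ are nonnegative there, and they cannot both vanish because $\eta\ne0$. Since

$$\tfrac12x^T(H_+-H)x=b^Tx-\delta^Tq(x)\le C_2\|x\|,$$

we obtain $\|x\|\le C_3$.

On $K\cap\{\|x\|\le C_3\}$ we have $\|k(x)\|\ge\varepsilon\|x\|$ for some $\varepsilon>0$. Near the origin this follows from the hypothesis on $k'(0)$, and elsewhere from compactness. Therefore

$$\tau\varepsilon\|x\|\le\|q(x)\|+\|q^0(x)\|\le C_4\|x\|,$$

which is impossible for $\tau>C_4/\varepsilon$. □

THEOREM 5.2. *Let $B$, $A$, and an admissible point $s$ be given. For every $y\in\Gamma^\circ(s)$ with $\lambda\ne\lambda_+$, there are $g,c,\Delta,\xi$ such that (1.1)–(1.3) has the following properties:*

(i) *it is strictly feasible, $\gamma>0$, and $S=\{s\}$;*

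(ii) *it has exactly one global solution, which is regular and has multiplier $y$.*

*Consequently, $\Gamma(s)$ is the smallest closed set that contains a multiplier of some global solution of each CDT subproblem with matrices $B,A$ and property* (i).

*Proof.* The matrix $H$ has one negative and $n-1$ positive eigenvalues, and it is positive definite on $\ker A^T$. Extend $\ker A^T$ to a hyperplane $V=a^\perp$ on which $H$ is positive definite. Then $a$ lies in the range of $A$, and $a^Tz\ne0$ because $\eta<0$. Choose $0\ne\bar x\in V$. Since $\delta_1\ne0$, we may define

$$q_2^0(x)=\tfrac12\|A^Tx\|^2,\qquad q_1^0=\frac{F-G-\delta_2q_2^0}{\delta_1},\qquad k(x)=(a^Tx)\begin{pmatrix}-\delta_2/\delta_1\\1\end{pmatrix}.$$

As $H-H_+=\delta_1I+\delta_2AA^T$, the functions $q_1,q_2,\Phi$ of (5.2) have Hessians $I,AA^T,B$.

By Lemma 5.1, the origin is the only global solution for large $\tau$. The constraint gradients there span the same space as $a$ and $b$. These two vectors are independent, since $b\ne0$, $b^Tz=0$, and $a^Tz\ne0$. This gives (ii).

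The function $F-G$ is positive at $\bar x$ and strictly concave on $\bar x+\mathbb Rz$. So it has zeros $x_i=\bar x+t_iz$ with $t_1<0<t_2$, which do not depend on $\tau$. The values

$$q_2(x_i)=\tfrac12\|A^Tx_i\|^2+\tau t_i\,a^Tz$$

have opposite signs for large $\tau$. Since $\delta^Tq(x_i)=0$ and $\delta_1\ne0$, there is $\theta\in(0,1)$ with $\theta q(x_1)+(1-\theta)q(x_2)=0$. Both constraints are strictly convex along $z$, so $\theta x_1+(1-\theta)x_2$ is strictly feasible. For every $y'\ge0$,

$$\Psi(y')\le\theta L_{y'}(x_1)+(1-\theta)L_{y'}(x_2)=\theta G(x_1)+(1-\theta)G(x_2)=\Psi(s).$$

Thus $s\in S$ and $\gamma=-G(\bar x)>0$. Lemma 2.3 then gives $S=\{s\}$ once the problem is in the form (1.1)–(1.3).

To obtain this form, write

$$q_1(x)=\tfrac12(\|x+e\|^2-\|e\|^2),\qquad q_2(x)=\tfrac12(\|A^Tx+c'\|^2-\|c'\|^2),$$

where $e=\nabla q_1(0)$ and $Ac'=\tau a$. Put $d=x+e$, $\Delta=\|e\|$, $c=c'-A^Te$, and $\xi=\|c'\|$, and drop the constant term of the objective.

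The points $y$ treated above are dense in $\Gamma(s)$. Together with Theorem 4.3, this proves the last assertion. □

**6. Location of local solutions.** Local solutions need not satisfy (1.4), but they obey a weaker restriction, for any number of constraints. The computation is patterned on [7, Lemma 7.2], with one of the two stationary points replaced by the functional $E$.

LEMMA 6.1. *Suppose that (2.1) has $\gamma>0$, and let $s\in S$. Let $y$ be a multiplier of a feasible point $d^*$, and put $\bar x=\bar d-d^*$. Then*

$$\bar x^T\big(H(y)+H(s)\big)\bar x+\operatorname{tr}(WH(y))=2\big(y^TEq+s^Tq(d^*)\big)\le0. \tag{6.1}$$

*In particular, $H((s+y)/2)$ is not positive definite.*

*Proof.* Applying $E$ to (2.2) and evaluating $L_s$ at $d^*$ give

$$v_++y^TEq=\Phi(d^*)+\tfrac12\bar x^TH(y)\bar x+\tfrac12\operatorname{tr}(WH(y)),$$

$$\Phi(d^*)+s^Tq(d^*)=v_++\tfrac12\bar x^TH(s)\bar x .$$

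Their sum is (6.1). The last assertion follows because $H(s)W=0$ and $0\neq W\succeq0$. □

We obtain a complete description under the following hypothesis.

ASSUMPTION 6.2. *We have $2\le p\le n$ and $Q_1,\dots,Q_p\succ0$. The vectors $s,y\in\mathbb R^p$ are positive. The matrix $H_+=H(s)$ is positive semidefinite, and its null space is spanned by a unit vector $z$. The matrix $H=H(y)$ is nonsingular, and $\eta=z^THz\ne0$.*

Let $\nu$ be the number of negative eigenvalues of $H$. The matrix $H_+$ is positive definite on the hyperplane $Z=(Hz)^\perp$. Choose a basis $u_1,\dots,u_{n-1}$ of $Z$ in which the form $H_+$ is the identity and the form $H$ is diagonal, with entries $\kappa_1\le\dots\le\kappa_{n-1}$. These entries are nonzero, and $Hu_j=\kappa_jH_+u_j$. For $x=\sum x_ju_j$ and $b=H_+x$,

$$x^T(H+H_+)x=\sum_j(1+\kappa_j)x_j^2,\qquad b^TH^{-1}b=\sum_jx_j^2/\kappa_j . \tag{6.2}$$

We first specialize the construction of section 5. Let $\bar x\in Z$ satisfy

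$$\omega:=-\bar x^T(H+H_+)\bar x/\eta>0, \tag{6.3}$$

and use (5.1). Define $E_0\phi=\phi(\bar x)+\frac12\omega\,z^T(\nabla^2\phi)z$. By (6.3), $E_0(F-G)=0$. Since $b^T\bar x>0$, there are unique numbers $\zeta_i$ such that

$$q_i^0(x)=\tfrac12x^TQ_ix-\zeta_i\,b^Tx\quad\text{satisfies}\quad E_0q_i^0=0 .$$

The difference $\delta^Tq^0-(F-G)$ is a multiple of $b^Tx$ and is annihilated by $E_0$. So it is zero, as (5.2) requires.

LEMMA 6.3. *With this $q^0$, let $k$ in (5.2) have convex components and satisfy $E_0k=0$. Then, for every $\tau>0$, problem (5.2) is strictly feasible, $s\in S$, $v_+=G(\bar x)<0$, and*

$$\ker q'(0)=b^\perp\cap\ker k'(0). \tag{6.4}$$

*Proof.* The $q_i$ are strictly convex and $E_0q=0$, so $q(\bar x)<0$. If $\Psi(y')$ is finite, then $L_{y'}$ is convex, and

$$\Psi(y')\le L_{y'}(\bar x)\le E_0L_{y'}=E_0L_s=G(\bar x)=\Psi(s).$$

Equation (6.4) follows from $q'(0)x=-(b^Tx)\zeta+\tau k'(0)x$ and $\delta^Tq'(0)x=b^Tx$. □

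THEOREM 6.4. *Let Assumption 6.2 hold. Consider all strictly feasible problems (2.1) with Hessians $B,Q_1,\dots,Q_p$, with $\gamma>0$, and with $s\in S$. The vector $y$ is the multiplier of a regular local solution of one of them if and only if one of the following holds:*

(a) *$\eta>0$, $\nu\le p$, and $\kappa_1<-1$;*

(b) *$\eta<0$ and $\nu\le p-1$;*

(c) *$\eta<0$, $\nu=p$, and $\kappa_{p-1}+\max(\kappa_{n-1},0)>-1$.*

*In case* (b) *the local solution can be made the unique global solution.*

*Proof. Necessity.* Let $d^*$ be such a solution, and put $J=q'(d^*)$. Since $y>0$, all constraints are active, and $J$ has rank $p$. The second-order necessary condition makes $H$ positive semidefinite on $\ker J$, so $\nu\le p$.

Since $s>0$, Lemma 2.1 gives $Eq=0$ and $W=\omega zz^T$ with $\omega>0$. Write $\bar d-d^*=x+tz$ with $x\in Z$. Then (6.1) becomes

$$\sum_j(1+\kappa_j)x_j^2=-(\omega+t^2)\eta. \tag{6.5}$$

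If $\eta>0$, this gives $\kappa_1<-1$.

It remains to treat $\eta<0$ and $\nu=p$. Exactly $p-1$ of the $\kappa_j$ are then negative. We have

$$J^T\delta=\nabla L_y(d^*)-\nabla L_s(d^*)=H_+x=:b,$$

so $\ker J\subset b^\perp$. If $b^TH^{-1}b>0$, then $H$ is positive semidefinite on $\ker J\oplus\mathbb RH^{-1}b$. This space has dimension $n-p+1$, contrary to $\nu=p$. Hence $\sum x_j^2/\kappa_j\le0$.

Put $\bar\kappa=\max(\kappa_{n-1},0)$, and suppose that (c) fails. Then each $\kappa_j$ lies in $(-\infty,-1-\bar\kappa]\cup(0,\bar\kappa]$, so

$$1+\kappa_j-\frac{\bar\kappa(1+\bar\kappa)}{\kappa_j}=\frac{(\kappa_j-\bar\kappa)(\kappa_j+1+\bar\kappa)}{\kappa_j}\le0 .$$

Multiplying by $x_j^2$ and summing gives $\sum(1+\kappa_j)x_j^2\le0$, contrary to (6.5).

*Sufficiency.* In each case we take $k(x)=Tx$, where $T$ is a linear map onto $\delta^\perp$ with $T\bar x=0$. Then Lemma 6.3 applies, and (5.2) has the prescribed Hessians.

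In case (b), $H$ is positive definite on $V=\operatorname{span}(u_{p-1},\dots,u_{n-1})$, which has dimension $n-p+1$. Take $\bar x=u_{n-1}$, which satisfies (6.3), and $\ker T=V$. By Lemma 5.1, the origin is the unique global solution for large $\tau$, so $\gamma=-G(\bar x)>0$. It is regular by (6.4), since $\dim(V\cap b^\perp)=n-p$.

In cases (a) and (c) we choose $\bar x$ satisfying both (6.3) and $b^TH^{-1}b<0$. In case (a), take $\bar x=u_1$. In case (c) with $\kappa_{p-1}>-1$, take $\bar x=u_{p-1}$. In the rest of case (c) we have $\kappa_{n-1}>0$, and we take

$$\bar x=\sqrt{-\kappa_{p-1}}\;u_{p-1}+\sqrt{(1-\varepsilon)\kappa_{n-1}}\;u_{n-1}$$

with small $\varepsilon>0$. The second sum in (6.2) is then $-\varepsilon$. As $\varepsilon\to0$, the first tends to $(\kappa_{n-1}-\kappa_{p-1})(1+\kappa_{p-1}+\kappa_{n-1})>0$.

Since $b^TH^{-1}b<0$, the restriction of $H$ to $b^\perp$ is nonsingular and has $\nu-1\le p-1$ negative eigenvalues. So $H$ is positive definite on some $V\subset b^\perp$ of dimension $n-p$. As $V\ne b^\perp$, a small perturbation within $b^\perp$ ensures $z\notin V$. Take $\ker T=V\oplus\mathbb R\bar x$. By (6.4), $\ker q'(0)=V$. Thus the origin is regular and satisfies the second-order sufficient condition, so it is a strict local solution.

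We must still arrange $\gamma>0$. If $\gamma=0$, a global solution minimizes $L_s$ and has $s^Tq=0$. So $q$ has a zero on $\bar x+\mathbb Rz$. On this line

$$q(\bar x+tz)=\tfrac12(t^2-\omega)\,w+t\,(w'+\tau Tz),$$

where $w_i=z^TQ_iz$ and $w_i'=\bar x^TQ_iz$. A zero therefore requires $w'+\tau Tz\in\mathbb Rw$. Now $Tz\ne0$ because $z\in b^\perp\setminus V$, while $\delta^TTz=0$ and $\delta^Tw=\eta\ne0$. So $Tz$ and $w$ are independent, and $\gamma>0$ for all $\tau$ with at most one exception. □

Take $p=2$, $Q_1=I$, and $Q_2=AA^T\succ0$. After a translation the problems above are CDT subproblems, so Theorem 6.4 applies to (1.1)–(1.3) when $A$ has rank $n$. The local solutions in case (a) are then nonglobal by Theorem 4.3, and those in case (c) are nonglobal by Theorem 2.2. In case (a) with $\nu=1$, inequality (1.4) detects a nonglobal solution that the eigenvalue count does not.

**7. Global solutions: More than two constraints.** The proof of Lemma 4.1 uses the fact that removing the origin disconnects $\delta^\perp$. This fails for $p\ge3$, and so does the inequality $z^TH(y)z\le0$.

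THEOREM 7.1. *Let Assumption 6.2 hold with $p\ge3$, $\eta>0$, $\nu\le p-1$, and $\kappa_1<-1$. Then there is a strictly feasible problem with $p$ strictly convex quadratic constraints such that*

(i) *the Hessian of its Lagrangian agrees with $H(\cdot)$ on the line through $s$ and $y$;*

(ii) *$\gamma>0$ and $s\in S$;*

(iii) *it has exactly one global solution, which is regular and has multiplier $y$.*

*Proof.* Take $\bar x=u_1$, which satisfies (6.3). The matrix $H$ is positive definite on a subspace $V$ of dimension $n-p+1$. Since $1\le\dim V\le n-2$, a small perturbation ensures $V\cap\operatorname{span}(z,\bar x)=\{0\}$ and $V\not\subset b^\perp$. Choose $a$ orthogonal to $V+\mathbb R\bar x$ with $a^Tz=1$.

The form $\sum\delta_iQ_i=H-H_+$ is positive at $z$ and negative at $\bar x$. So $\delta$ has entries of both signs, and there is a vector $r>0$ in $\delta^\perp$. Choose a linear map $T$ onto $\delta^\perp$ with kernel $V$ and $T\bar x=-\frac12\omega r$. Put

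$$k(x)=Tx+\tfrac12(a^Tx)^2\,r .$$

Its components are convex, $\delta^Tk=0$, and $E_0k=0$. So Lemma 6.3 applies.

If $k(x)=0$, then $Tx\in\mathbb Rr$, and hence $x\in V+\mathbb R\bar x$. This gives $a^Tx=0$, then $Tx=0$, and so $x\in V$. Since $F>0$ on $V\setminus\{0\}$, Lemma 5.1 applies. For large $\tau$ the origin is the unique global solution, and $\gamma=-G(\bar x)>0$. It is regular by (6.4). Finally, (i) follows from $L_y=F$ and $L_s=G$. □

*Remark.* For a problem with positive gap, let $\vartheta$ be the fraction of the segment from a dual maximizer to a multiplier of a global solution on which the Hessian is positive definite. Lemma 6.1 gives $\vartheta\le\frac12$, and Theorem 4.3 gives $\vartheta=0$ for the CDT subproblem. In Theorem 7.1 we have $\vartheta=1/(1-\kappa_1)$. Every $\kappa_1<-1$ occurs. Indeed, take

$$H_+=\operatorname{diag}(0,1,\dots,1),\qquad H=\operatorname{diag}(1,\kappa_1,1,\dots,1),$$

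with $s=(2,\dots,2)$ and $\delta=(1,-1,0,\dots,0)$. For large $M$ put $Q_1=MI+H-H_+$, $Q_i=MI$ for $i\ge2$, and $B=H_+-\sum s_iQ_i$. Hence the bound $\frac12$ is best possible whenever $3\le p\le n$.

**8. Conclusions and open questions.** For the CDT subproblem with a positive duality gap, we found the smallest closed region, depending only on $B$, $A$, and the dual maximizer, that always contains a multiplier of a global solution. It is compact and star-shaped about the dual maximizer, and it lies in the closure of one branch of $\Omega_1$. A search in the dual plane can be confined to it. Any smaller closed region must use further data, as Theorem 4.5 does.

Membership in $\Gamma(s)$ is a necessary condition, and we do not claim that it certifies global optimality. We have not determined exactly which boundary points of $\Gamma(s)$, or which of its points with $\lambda=\lambda_+$, are attained. For $p\ge3$, the construction in Theorem 7.1 changes the Hessian away from the line through $s$ and $y$. The smallest region for global solutions with all Hessians prescribed remains open in that case.
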